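# The Exact Worst-Case Rate of Frank-Wolfe on Smooth Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the objective and the constraint set are smooth and strongly convex, Frank-Wolfe (FW) has worst-case error of order $1/T^2$ after $T$ iterations. We ask which instances are slowest, and we determine the leading term of the worst case exactly. For exact line search and short steps it is $0.4245\ldots\cdot L^2\alpha^2/(\mu T^2)$, where $\alpha$ is the radius of strong convexity of the set. The known hard instance, projecting a boundary point onto the unit ball, is not extremal: moving the target about $0.86/T$ outside the ball increases the worst-case error by 51%. We also find the exact constant for short steps scaled by any factor $\omega\in(0,2)$. It shows that overestimating $L$ *improves* the asymptotic worst case, by a factor approaching $9/4$. The upper bounds amortize progress over consecutive iterations, and the matching instances are planar.

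## 1 Introduction

The FW algorithm (Frank and Wolfe, 1956; Levitin and Polyak, 1966) solves

$$\min_{x\in\mathcal X} f(x) \tag{$\mathcal P$}$$

for a smooth convex function $f$ and a compact convex set $\mathcal X\subset\mathbb R^n$. It accesses $\mathcal X$ only through a linear minimization oracle (LMO).

If $f$ and $\mathcal X$ are strongly convex, the speed of FW depends on the position of the unconstrained minimizer $p$. Convergence is linear when $p$ is in the interior of $\mathcal X$ (Wolfe, 1970) or outside it (Levitin and Polyak, 1966). The error is $O(1/T^2)$ wherever $p$ lies (Garber and Hazan, 2015). Halbey et al. (2026a) proved that this order is attained for $f(x)=\|x-p\|^2$ on the unit ball with $\|p\|=1$.

These results suggest that the boundary is the worst place for $p$. They do not prove it, because the linear rates degenerate near the boundary and the constants in the upper and lower bounds are far apart. We therefore ask: *for a given number of iterations, which instance is the slowest, and how slow is it?*

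**Contributions**

1. We determine the leading term of the worst-case error over all smooth, strongly convex objectives and sets, including its dependence on every parameter (Theorem 7). For quadratics we obtain it as a function of how far $p$ lies outside the set. The maximum occurs strictly outside.
2. We do the same for short steps scaled by $\omega\in(0,2)$. Using an overestimate $L/\omega$ of the smoothness constant multiplies the classical bound by $\omega^{-2}$. The true constant instead gets smaller.
3. Halbey et al. (2026a) leave open whether a trajectory with jumps can be slower than theirs. We show that theirs is slowest up to a bounded number of iterations, even among all projection problems with $p\in\mathcal X$ over 1-strongly convex sets (Theorem 2).

**Related Works**

The bound of Garber and Hazan (2015) iterates a worst-case estimate for a single step; Braun et al. (2025) survey its extensions. The lower bound of Halbey et al. (2026a) was extended to uniformly convex sets by Halbey et al. (2026b). Pokutta (2026a) constructed infinite slow trajectories on the disk and showed that they are unstable. Pokutta (2026b, Appendix B.5) also reports a run on which $T^2$ times the error converges. These trajectories are the closest predecessors of those in Section 3. To our knowledge, no upper bound matching any of their constants was known.

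Grimmer and Liu (2026) and Pokutta (2026a,b) study general LMO methods, whose optimal rate at fixed geometry is $T^{-4}$. Their hard instances also depend on $T$ and place $p$ outside the set, but have dimension of order $T$.

Performance estimation (Drori and Teboulle, 2014) has produced exact worst cases for several methods, including gradient descent with line search (de Klerk et al., 2017). There, as here, the extremal run is a two-step zigzag of the kind studied by Akaike (1959). Luner and Grimmer (2024) extended the framework to smooth and strongly convex sets and obtained numerical estimates for FW at moderate horizons.

*Table 1. Asymptotic bounds on $T^2$ times the worst-case error, in units of $L^2\alpha^2/\mu$. SC means strongly convex, LS exact line search, and ST short steps.*

| | Instances | Step | Constant |
|---|---|---|---|
| Garber and Hazan (2015) | SC sets | ST | $\le 2304$ |
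| Halbey et al. (2026a) | ball, $p$ on the boundary, $\mu=L$ | ST/LS | in $[9/128,\ 1/2]$ |
| **Theorem 2** | SC sets, $p\in\mathcal X$, $\mu=L$ | ST/LS | $=9/32$ |
| **Theorem 7** | smooth SC sets | ST/LS | $=0.4245\ldots$ |
| **Theorem 7** | smooth SC sets | ST($\omega$) | $=0.4245\ldots\cdot\big(\frac{4-\omega}{6-3\omega}\big)^2$ |
| **Theorem 8** | SC sets | ST/LS | in $[0.4245,\ 0.4747]$ |

**Preliminaries**

Norms are Euclidean. The function $f$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$, and $x^*$ solves $(\mathcal P)$. We write $B_r(x)$ for the closed ball of radius $r$ around $x$. The set $\mathcal X$ is *$\alpha$-strongly convex* if $\mathcal X\subset B_\alpha(v-\alpha u)$ for every boundary point $v$ and unit outer normal $u$ at $v$. It is *$\beta$-smooth* if $B_\beta(v-\beta u)\subset\mathcal X$ for all such pairs. FW iterates

$$v_t\in\arg\min_{v\in\mathcal X}\langle\nabla f(x_t),v\rangle,\qquad d_t=v_t-x_t,\qquad x_{t+1}=x_t+\gamma_td_t, \tag{1}$$

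and stays at $x^*$ if it gets there. The rule LS minimizes $f(x_{t+1})$ over $\gamma_t\in[0,1]$. For $\omega\in(0,2)$, the rule ST($\omega$) takes

$$\gamma_t=\min\Big\{1,\ \omega\,\frac{\langle-\nabla f(x_t),d_t\rangle}{L\|d_t\|^2}\Big\}.$$

We call LS and ST(1) the *standard rules* and set $\omega=1$ for LS. Define

$$k=\frac{4(2-\omega)}{4-\omega},\qquad \varepsilon_T=\frac{L^2\alpha^2}{2k^2\mu T^2}. \tag{2}$$

Thus $k=4/3$ for the standard rules.

Passing to $\mathcal X/\alpha$ and $f(\alpha\,\cdot)/(L\alpha^2)$ lets us assume $L=\alpha=1$ in proofs. Strong convexity of the set then reads

$$\|v-w\|^2\le2\langle u,v-w\rangle\qquad\text{for all }w\in\mathcal X. \tag{3}$$

Constants in $O(\cdot)$ and $\asymp$ depend only on fixed parameters such as $L/\mu$, $\alpha/\beta$ and $\omega$. They never depend on $T$, the dimension or the particular instance. When we drop the index $t$, the subscript $+$ stands for $t+1$. The proofs are in the appendix.

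## 2 Model Problem Setup

We begin with LS on $f(x)=\|x-p\|^2$, where $\mathcal X$ is 1-strongly convex and $p\in\mathcal X$. The instance of Halbey et al. (2026a), denoted $(\mathcal P_B)$, is the case $\mathcal X=B_1(0)$, $\|p\|=1$. Put

$$R_t=\frac1{\|x_t-p\|},\qquad z_t=\frac{\langle\nabla f(x_t),x_t-v_t\rangle}{\langle\nabla f(x_t),x_t-x^*\rangle}\ge1,\qquad q(z)=\frac{z^2}{4(z-1)}.$$

**Lemma 1.** *If $x_{t+1}\ne p$, then $1<z_t<1+2R_t$ and*

$$R_{t+1}^2-R_t^2\ge\frac{2R_t\,q(z_t)}{1-(z_t-1)/(2R_t)},\qquad z_{t+1}\le R_{t+1}-R_t. \tag{4}$$

*For $(\mathcal P_B)$, both inequalities in (4) are equalities.*

By the first inequality, a step increases $R_t$ by roughly $q(z_t)$ or more. The minimum $q(2)=1$ is all that a one-step analysis can guarantee. By the second, a step that makes so little progress pushes $z_{t+1}$ close to $1$, where $q$ is large. The trade-off is captured by the case $\omega=1$ of the identity

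$$\omega^2q(z)+2(2-\omega)z-4=\frac{\big((4-\omega)z-4\big)^2}{4(z-1)}\ge0. \tag{5}$$

It forces an average increase of $4/3$ per step.

**Theorem 2 (Slowest projection run).** *For every 1-strongly convex $\mathcal X$, all $p,x_0\in\mathcal X$ and all $T\ge1$,*

$$\frac1{\|x_T-p\|}\ge\frac43T-\frac16\log T-O(1).$$

*The trajectories of Halbey et al. (2026a) on $(\mathcal P_B)$ attain this bound up to $O(1)$.*

A substantially slower instance must therefore use another objective or move $p$ out of the set.

## 3 Finding Worst-Case Trajectories

Let $L=\alpha=1$ and $\delta\ge0$. Writing points of the plane as $x=(\xi,-s)$, consider

$$\mathcal X=B_1\big((0,-1)\big),\qquad f(x)=\tfrac12\xi^2+\delta s+\tfrac\mu2s^2. \tag{$\mathcal P_\delta$}$$

Here $x^*=0$ and $\|\nabla f(x^*)\|=\delta$. The unconstrained minimizer lies at distance $\delta/\mu$ from the disk.

### 3.1 The Zigzag Trajectory

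For a point of depth $s>0$, set $N=\delta+\mu s$ and $y=-\xi/(N\sqrt{2s})$. Let $y_\omega=\sqrt{\omega/(4-\omega)}$.

**Lemma 3.** *If $\eta=s+\delta$ is small and $y_\omega/2\le|y|\le2y_\omega$, then the point is feasible and one FW step gives*

$$y_+=y-\omega\frac{1+y^2}{2y}+O(\eta),\qquad s_+=s-\Big(\omega\frac{1-y^4}{2y^2}+O(\eta)\Big)sN. \tag{6}$$

The limiting map for $y$ is the damped Newton iteration for $y^2+1=0$. It has the repelling two-cycle $\pm y_\omega$, on which $\omega(1-y^4)/(2y^2)=k$. A suitable FW trajectory follows this cycle forever.

**Proposition 4.** *For every sufficiently small $s_0>0$ and every $\delta\in[0,s_0]$, there is a starting point of depth $s_0$ such that, for all $t$, we have $|y_t|=y_\omega+O(s_t+\delta)$, $0<s_{t+1}<s_t$ and*

$$s_{t+1}=s_t-\big(k+O(s_t+\delta)\big)\,s_t(\delta+\mu s_t). \tag{7}$$

This explains why shorter steps can help. On the cycle, $\gamma_t\approx2\|\nabla f(x_t)\|$ for *every* $\omega$, because the zigzag narrows until the damping is cancelled. In a narrower zigzag the vertex $v_t$ is closer to $x^*$, so the same step size makes more progress.

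### 3.2 The Worst Position of the Optimizer

Recursion (7) discretizes $\dot s=-ks\varphi'(s)$ with $\varphi(s)=\delta s+\frac\mu2s^2$. More generally, call $\varphi:\mathbb R\to\mathbb R$ a *profile* if it is 1-smooth and $\mu$-strongly convex, with $\varphi(0)=0$ and $\varphi'(0)\ge0$. For $s>0$ and $F=\varphi(s)$, define

$$\psi(F)=s\,\varphi'(s)^2,\qquad\Theta(F)=\int_F^\infty\frac{d\zeta}{\psi(\zeta)}=\int_s^\infty\frac{d\zeta}{\zeta\,\varphi'(\zeta)}. \tag{8}$$

The flow needs time $\Theta(F)/k$ to descend from infinity to the level $F$. Let

$$\Phi(\tau)=\frac{\tau^2(2e^\tau-1)}{(e^\tau-1)^2}\quad(\tau>0),\qquad\Phi(0)=1.$$

**Lemma 5.** *The function $\Phi$ has a unique maximizer $\tau^*\approx1.1514$, the positive root of $\tau=(1-e^{-\tau})(2-e^{-\tau})$. Its maximum is $\Phi^*\approx1.5095$. Every profile satisfies*

$$2\mu F\,\Theta(F)^2\le\Phi^*\qquad\text{for all }F>0.$$

*For $\varphi(s)=\delta s+\frac\mu2s^2$, the left side equals $\Phi(\delta\,\Theta(F))$.*

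Increasing $\delta$ makes the iterates move faster, but it also makes the remaining distance cost more. The second effect wins at first, which is why $\tau^*>0$.

**Proposition 6 (Lower bound).** *Fix $\tau\ge0$ and let $\delta=\tau/(kT)$. For large $T$, some run on $(\mathcal P_\delta)$ satisfies*

$$f(x_T)-f(x^*)\ge\Big(\Phi(\tau)-O\Big(\frac{\log T}T\Big)\Big)\varepsilon_T.$$

*For $\tau=0$, one run works for all large $T$.*

## 4 Upper Bound

Along the zigzag, each step decreases $f$ by about

$$k\,\|\nabla f(x_t)\|\,\langle\nabla f(x_t),x_t-x^*\rangle.$$

On a general instance, individual steps can achieve less. We show that a bounded potential absorbs the shortfall, up to lower-order terms. For the standard rules the potential is $\frac23\min\{z_t,2\}$, and the argument extends Lemma 1. For scaled steps it measures how far $x_t$ is from minimizing $f$ at its own depth. On a smooth set, slow steps also have nearly parallel gradients. This reduces the problem to a single profile, and Lemma 5 finishes the proof.

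**Theorem 7 (Exact worst case).** *Fix $0<\mu\le L$, $0<\beta\le\alpha$, and a rule LS or ST($\omega$). Let $E_T$ be the supremum of $f(x_T)-f(x^*)$ over all dimensions, all $\beta$-smooth and $\alpha$-strongly convex sets $\mathcal X$, all $L$-smooth and $\mu$-strongly convex $f$, and all $x_0\in\mathcal X$.*

*(a) As $T\to\infty$,*

$$E_T=\big(\Phi^*+O(T^{-1/2})\big)\,\varepsilon_T=\big(\Phi^*+O(T^{-1/2})\big)\,\frac{(4-\omega)^2}{32(2-\omega)^2}\,\frac{L^2\alpha^2}{\mu T^2}.$$

*(b) Fix $\tau\ge0$. Over quadratics with $f(x^*)-\min_{\mathbb R^n}f=\tau^2\varepsilon_T$, the supremum is $\big(\Phi(\tau)+O(T^{-1/2})\big)\varepsilon_T$.*

*Both statements also hold in each fixed dimension $n\ge2$.*

For the standard rules, the constant in (a) is $9\Phi^*/32\approx0.4245$. It falls to about $0.2568$ at $\omega=1/2$ and tends to $\Phi^*/8\approx0.1887$ as $\omega\to0$. So for large $T$, the short step with any fixed strict overestimate of $L$ has a better worst case than exact line search.

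Part (b) also separates fixed instances from those chosen for a horizon. A fixed quadratic instance either has $\tau=0$ or converges linearly, so its error is at most $(1+o(1))\varepsilon_T$. Proposition 6 attains this. Choosing the quadratic after $T$ gains exactly the factor $\Phi^*$.

The leading term does not involve $\beta$. For the standard rules, smoothness of the set can mostly be dropped.

**Theorem 8 (Nonsmooth sets).** *For a standard rule, take the supremum over all $\alpha$-strongly convex sets. Then Theorem 7(b) remains true. Theorem 7(a) remains true over objectives whose Hessian is Lipschitz with a fixed constant. Without that assumption,*

$$\Phi^*-O(T^{-1/2})\le E_T/\varepsilon_T\le\tfrac{27}{16}+O(T^{-1/2}).$$

## 5 Conclusion and Future Work

To leading order, the worst case of FW on smooth, strongly convex problems is attained by a quadratic on a disk. Its unconstrained minimizer lies at distance $\Theta(1/T)$ outside the disk, and the iterates follow a two-step zigzag. The width of this zigzag determines how the constant depends on the step-size rule.

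**Future work.** We have not determined the constant when the set is nonsmooth and the objective has no Lipschitz Hessian. There Theorem 8 leaves a gap of about 12%. Our remainder terms are not uniform in $\omega$, so the best damping for a given finite horizon also remains open.

## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.
- G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari, S. Pokutta. *Conditional Gradient Methods.* 2025. arXiv:2211.14103.
- E. de Klerk, F. Glineur, A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* 11, 2017.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.
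- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 1956.
- D. Garber, E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015.
- B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026a.
- J. Halbey, C. Roux, S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595, 2026b.
- E. S. Levitin, B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6, 1966.
- A. Luner, B. Grimmer. Performance estimation for smooth and strongly convex sets. arXiv:2410.14811, 2024.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026a.
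- S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026b.
- P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, North-Holland, 1970.

## A Model Problem Setup

**Proof of Lemma 1.** Translate so that $p=0$. Put $u=-Rx$ and $h=\langle u,v\rangle$, so that $z=1+Rh$. By (3), $\|v\|^2\le2h$. Hence $v_\perp=v-hu$ satisfies $\|v_\perp\|^2\le h(2-h)$. If $v_\perp=0$, the segment $[x,v]$ contains $0$, contradicting $x_+\ne0$. So $0<h<2$.

Since $\langle x,v\rangle<0$, the point $x_+$ is the foot of the perpendicular from $0$ to the line through $x$ and $v$. Computing the area of the triangle $0,x,v$ in two ways gives $\|x_+\|\|d\|=\|x\|\|v_\perp\|$. As $\|d\|^2=\|v_\perp\|^2+z^2/R^2$,

$$R_+^2-R^2=\frac{z^2}{\|v_\perp\|^2}\ge\frac{z^2}{h(2-h)}.$$

This is the first inequality.

Next, $\langle x_+,x\rangle=\langle x_+,v\rangle=\|x_+\|^2$ gives $\langle u_+,v\rangle=-1/R_+$ and $\langle u_+,u\rangle=R/R_+$. Since $v_+\in B_1(v-u)$,

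$$h_+\le\langle u_+,v-u\rangle+1=1-\frac{1+R}{R_+}.$$

This is the second inequality. For $(\mathcal P_B)$ we have $\mathcal X=B_1(v-u)$ and $\|v\|^2=2h$, so both are equalities. ∎

**Proof of Theorem 2.** Assume $x_T\ne p$ and write $\Delta_t=R_t-R_{t-1}$. Lemma 1 gives $\Delta_t\ge z_t\ge1$, so $R_t\ge t$. We claim that for $2\le t<T$,

$$\Delta_{t+1}+2\Delta_t\ge4-\frac2{3R_t}-O(R_t^{-2}). \tag{9}$$

If $z_t>1.5$, the left side exceeds $4$. If $z_t<1.1$, then $q(z_t)>3$, so (4) gives $\Delta_{t+1}(2R_t+\Delta_{t+1})>6R_t$. Thus $\Delta_{t+1}>2$, and the left side again exceeds $4$.

For $z=z_t\in[1.1,1.5]$, solving (4) for $\Delta_{t+1}$ gives

$$\Delta_{t+1}\ge q(z)+\frac{q(z)\,(z-1-q(z))}{2R_t}-O(R_t^{-2}).$$

The coefficient of $1/R_t$ equals $-2/3$ at $z=4/3$. Using $\Delta_t\ge z$ and (5), we obtain

$$\Delta_{t+1}+2\Delta_t\ge4-\frac2{3R_t}+\frac{(3z-4)^2}{4(z-1)}-O\Big(\frac{|3z-4|}{R_t}+\frac1{R_t^2}\Big).$$

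Completing the square proves (9).

Summing (9) and using $3R_T\ge R_T+2R_{T-1}$ gives $R_T\ge\frac43T-O(\log T)$, and likewise at all earlier times. Hence $2/(3R_t)\le1/(2t)+O(t^{-2}\log t)$. Summing again yields $3R_T\ge4T-\frac12\log T-O(1)$.

In the proof of their Theorem 6, Halbey et al. (2026a) construct for each $T$ a run on $(\mathcal P_B)$ whose residuals $r_t=1/R_t$ satisfy

$$\tfrac1{18}\le r_0\le\tfrac1{10},\qquad r_t^2\le\frac{r_{t+1}}{r_t}-1+\tfrac43r_t\le\tfrac52r_t^2\quad(t\le T).$$

On this run, $z_t=\Delta_t=\frac43+O(1/R_t)$ and $R_t=\frac43t+O(\log t)$. Since (4) holds with equality, the expansion above makes (9) an equality up to $O(R_t^{-2})$. Summation gives $3R_T=4T-\frac12\log T+O(1)$. ∎

## B Finding Worst-Case Trajectories

**Proof of Lemma 3.** Since $N\le\eta$, we have $\xi^2=2sN^2y^2\le2s-s^2$, so the point is feasible. From $-\nabla f(x)=N(y\sqrt{2s},1)$ we get

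$$v=\frac{(y\sqrt{2s},\,1)}{\sqrt{1+2sy^2}}-(0,1),\qquad d=\Big(y\sqrt{2s}\,\big(1+O(\eta)\big),\ s\big(1-y^2+O(\eta)\big)\Big).$$

Thus $\langle-\nabla f(x),d\rangle=Ns(1+y^2+O(\eta))$. Both $\|d\|^2$ and $\langle d,\nabla^2f\,d\rangle$ equal $2sy^2(1+O(\eta))$. For every rule, therefore,

$$\gamma=\omega N\,\frac{1+y^2}{2y^2}\,\big(1+O(\eta)\big)<1.$$

Substituting into (1) gives the formula for $s_+$. In particular $s_+/s$ and $N_+/N$ are $1+O(\eta)$, and the formula for $y_+$ follows. ∎

**Proof of Proposition 4.** The map $y\mapsto\omega(1+y^2)/(2y)-y$ fixes $y_\omega$ and has derivative $-(3-\omega)$ there. Let $\eta_t=s_t+\delta$. By Lemma 3 there is a constant $C_1$ with the following property. If $\eta_t$ is small and $\big||y_t|-y_\omega\big|\le\sqrt{\eta_t}$, then $0<s_{t+1}<s_t$ and

$$\Big|\,|y_{t+1}|-y_\omega+(3-\omega)\big(|y_t|-y_\omega\big)\Big|\le C_1\eta_t.$$

Set $A=C_1/(2-\omega)$ and $b_t=(-1)^t(|y_t|-y_\omega)/\eta_t$. For small $s_0$, the estimate applies as long as $|b_0|,\dots,|b_t|\le A$. If moreover $b_t=\pm A$, then

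$$\pm b_{t+1}\ge\big((3-\omega)A-C_1\big)\frac{\eta_t}{\eta_{t+1}}\ge A.$$

We now use the usual nested-interval argument. Regard $b_t$ as a function of $y_0>0$, and let $Y_0$ be the interval on which $|b_0|\le A$. Suppose compact intervals $Y_0\supset\dots\supset Y_t$ satisfy $b_j(Y_j)=[-A,A]$. Then $b_{t+1}$ is continuous on $Y_t$ and its range covers $[-A,A]$. So it maps some compact subinterval $Y_{t+1}$ exactly onto $[-A,A]$.

Any $y_0\in\bigcap_tY_t$ gives $|b_t|\le A$ for all $t$. Now (7) follows from (6). ∎

**Proof of Lemma 5.** Logarithmic differentiation shows that $\Phi'(\tau)$ has the sign of $(1-e^{-\tau})(2-e^{-\tau})-\tau$. This expression vanishes at $0$, tends to $-\infty$, and has derivative $(1-e^{-\tau})(2e^{-\tau}-1)$. It therefore changes sign exactly once, from positive to negative.

Let $F=\varphi(s)$, and write $\varphi'(s)=\mu se^\tau$ with $\tau\ge0$. Strong convexity gives

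$$F\le s\varphi'(s)-\tfrac\mu2s^2=\tfrac\mu2s^2(2e^\tau-1)$$

and

$$\Theta(F)\le\int_s^\infty\frac{d\zeta}{\mu\zeta\,\big(\zeta+s(e^\tau-1)\big)}=\frac\tau{\mu s(e^\tau-1)},$$

with the limiting value $1/(\mu s)$ at $\tau=0$. Hence $2\mu F\,\Theta(F)^2\le\Phi(\tau)$. For the quadratic profile both bounds are equalities. In that case $\delta=\mu s(e^\tau-1)$, so $\tau=\delta\,\Theta(F)$. ∎

**Proof of Proposition 6.** Take the run of Proposition 4 with a small fixed $s_0$. Put $\Theta_t=\Theta(\varphi(s_t))$ for $\varphi(s)=\delta s+\frac\mu2s^2$. By (7) and (8),

$$\Theta_{t+1}-\Theta_t=k+O(s_t+\delta)\ge k/2.$$

Since $\Theta_t\le1/(\mu s_t)$, we get $\Theta_0=O(1)$ and $s_t=O(1/t)$. Thus $\Theta_T=kT+O(\log T)$. Lemma 5 gives

$$f(x_T)\ge\varphi(s_T)=\frac{\Phi(\delta\Theta_T)}{2\mu\Theta_T^2},$$

which proves the claim. For $\tau=0$ the run does not depend on $T$. ∎

## C Proof of the Upper Bound

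Normalize $L=\alpha=1$, $x^*=0$ and $f(x^*)=0$, and let $\delta=\|\nabla f(0)\|$. For a nonoptimal iterate, write

$$F_t=f(x_t),\qquad\sigma_t=\sqrt{F_t},\qquad D_t=F_t-F_{t+1},\qquad g_t=\nabla f(x_t),\qquad G_t=\|g_t\|,$$

$$u_t=-\frac{g_t}{G_t},\qquad c_t=\langle u_t,d_t\rangle,\qquad m_t=-\langle u_t,x_t\rangle,\qquad z_t=\frac{c_t}{m_t},\qquad I_t=\frac{D_t}{G_t^2m_t}.$$

Optimality of $x^*$ and $v$, together with strong convexity of $f$, gives

$$\tfrac\mu2\|x\|^2\le F\le Gm-\tfrac\mu2\|x\|^2,\qquad0<m\le\min\{c,\|x\|\},\qquad G^2\ge2\mu F. \tag{10}$$

By (3), $\|d\|^2\le2c$. Smoothness of $f$ then gives

$$D\ge\Big(1-\frac\omega2\Big)Gc\,\min\Big\{1,\frac{\omega Gc}{\|d\|^2}\Big\}\ge\Big(1-\frac\omega2\Big)Gc\,\min\Big\{1,\frac{\omega G}2\Big\}. \tag{11}$$

This includes LS, which decreases $f$ at least as much as ST(1).

Each upper bound to be proved has the form $F_T\le(a+O(T^{-1/2}))/T^2$ with a fixed $a>0$. **We may therefore assume throughout that $T$ is large and $F_T\ge a/T^2$.**

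### C.1 Slow Steps

**Lemma 9.** *For $1\le t\le T$ we have $\sigma_t=O(1/t)$, $\delta=O(\sigma_t)$, and $G_t\asymp m_t\asymp\|x_t\|\asymp\sigma_t$.*

*Proof.* Under ST($\omega$), either $\gamma_0=1$ and $F_1\le\frac12\|d_0\|^2\le2$, or $F_1\le F_0\le G_0c_0\le4/\omega$. So $F_1=O(1)$, also for LS. By (10) and (11), $D_t=\Omega(F_t^{3/2})$ for $t\ge1$. Hence $1/\sigma_t$ increases by at least a constant in every step.

For $t\ge T/2$ we have $G_t\ge\delta-\|x_t\|\ge\delta-O(1/T)$. If $\delta T$ exceeds a suitable constant, then $G_t\ge\delta/2$, and (11) gives

$$F_T\le O(T^{-2})\exp\big(-\Omega(T\min\{1,\delta\})\big).$$

Since $F_T\ge a/T^2$, this forces $\delta=O(1/T)=O(\sigma_t)$ for all $t\le T$. The remaining claims follow from (10) and $G_t\le\delta+\|x_t\|$. ∎

Given a constant $C$, call a step $t<T$ *$C$-slow* if $D_t\le C\sigma_t^3$. Statements about such steps are meant for $t\ge t_0$, where $t_0$ and the implied constants may depend on $C$. By Lemma 9, we may thus treat $\sigma_t$ as small.

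**Lemma 10.** *A $C$-slow step satisfies*

$$c\asymp\|d\|^2\asymp\sigma,\qquad\gamma=O(\sigma),\qquad\|g_+-g\|=O(\sigma^{3/2}).$$

*Both $G_+/G$ and $m_+/m$ are $1+O(\sqrt\sigma)$. Moreover, $J=c^2/(2m\|d\|^2)$ satisfies*

$$I\ge\omega(2-\omega)J,\qquad J\ge q(z)-O(\sqrt\sigma), \tag{12}$$

*and $I$, $J$ and $z$ are $O(1)$.*

*Proof.* The last bound in (11) gives $c=O(\sigma)$, while $c\ge m$. If $\omega Gc\ge\|d\|^2$, then (11) gives $D=\Omega(\sigma^2)$, which is impossible. So (11) yields $I\ge\omega(2-\omega)J$. As $I=O(1)$, we get $\|d\|^2=\Omega(\sigma)$. Also $\|d\|^2\le2c$.

For ST($\omega$), it follows that $\gamma=O(\sigma)$. For LS, $\langle g_+,d\rangle\le0$ implies $D\ge\frac\mu2\gamma^2\|d\|^2$, with the same conclusion. Hence $\|g_+-g\|\le\|x_+-x\|=O(\sigma^{3/2})$ and $\|u_+-u\|=O(\sqrt\sigma)$. This gives the two ratios.

Finally, (3) with $w=0$ gives

$$\|d\|^2=\|v\|^2+O(\sigma^{3/2})\le2(c-m)+O(\sigma^{3/2}).$$

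Thus $q(z)\le(1+O(\sqrt\sigma))J$, which completes (12). ∎

If $\mathcal X$ is $\beta$-smooth, it has a unique unit outer normal at each boundary point. Let $\ell\ge0$ be the distance from $0$ to $\partial\mathcal X$, and let $e$ be the normal at a nearest boundary point. That point is $\ell e$, and optimality gives $\nabla f(0)=-\delta e$. Define

$$\varphi(s)=\min\{f(x):\langle e,x\rangle=-s\},\qquad s_t=-\langle e,x_t\rangle,\qquad U_t=F_t-\varphi(s_t)\ge0. \tag{13}$$

The conjugate of $\varphi$ is $\zeta\mapsto f^*(-\zeta e)$, where $f^*$ is the conjugate of $f$. So $\varphi$ is 1-smooth and $\mu$-strongly convex. The minimizer $w(s)$ in (13) satisfies $\nabla f(w(s))=-\varphi'(s)e$, and $w(0)=0$. Thus $\varphi$ is a profile with $\varphi'(0)=\delta$.

**Lemma 11.** *On a $\beta$-smooth set, a $C$-slow step satisfies $\ell=O(\sigma)$, $\|u-e\|=O(\sqrt\sigma)$, and*

$$s=m+O(\sigma^{3/2}),\qquad\varphi'(s)=G+O(\sigma^{3/2}),\qquad U,\ U_+=O(\sigma^3).$$

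*Proof.* The points $\ell u$ and $\ell e+\beta(u-e)$ lie in $\mathcal X$. Hence $\langle u,v\rangle=c-m=O(\sigma)$ bounds both $\ell$ and $\frac\beta2\|u-e\|^2-\ell$ from above. This proves the first three estimates.

The components of $g$ and $g_+$ orthogonal to $e$ are therefore $O(\sigma^{3/2})$. Strong convexity on the hyperplanes in (13) gives $U,U_+=O(\sigma^3)$ and $\|x-w(s)\|=O(\sigma^{3/2})$. The last bound and smoothness of $f$ give the estimate for $\varphi'(s)$. ∎

### C.2 Amortized Progress

**Lemma 12.** *Suppose the rule is standard or the set is $\beta$-smooth. There are a constant $K$ and numbers $V_t\in[0,K]$, both independent of $C$, such that every $C$-slow step satisfies*

$$I_t\ge k+V_{t+1}-V_t-O(\sqrt{\sigma_t}). \tag{14}$$

*Proof.* In this proof, $\preceq$ and $\succeq$ denote inequalities up to an additive $O(\sqrt\sigma)$.

*Standard rules.* Take $V_t=\frac23\min\{z_t,2\}$. Define $\lambda$ by $\langle-g_+,d\rangle=\lambda Gc$. For LS, $\lambda=0$ because $\gamma<1$. For ST(1), $\lambda\in[0,1]$ because $0\le\langle g_+-g,d\rangle\le\gamma\|d\|^2=Gc$.

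Put $S=\|g_+-g\|^2/(2G^2m)$. Cauchy–Schwarz applied to $\langle g_+-g,d\rangle=(1-\lambda)Gc$ gives $S\ge(1-\lambda)^2J$. For a 1-smooth convex function,

$$f(x)\ge f(x_+)+\langle g_+,x-x_+\rangle+\tfrac12\|g_+-g\|^2$$

(Nesterov, 2004, Theorem 2.1.5). Under either rule, this yields

$$I\ge2\lambda J+S\ge(1+\lambda^2)J\succeq(1+\lambda^2)\,q(z). \tag{15}$$

Next, $v_+\in B_1(v-u)$ and $\|g_+-g\|^2=(G_+-G)^2+GG_+\|u_+-u\|^2$. Therefore

$$c_+\le\langle u_+,v-u-x_+\rangle+1=(1-\gamma)\langle u_+,d\rangle+\tfrac12\|u_+-u\|^2\le\frac G{G_+}(\lambda c+mS).$$

Dividing by $m_+$ and using (12) and (15), we obtain

$$z_+\preceq\lambda z+S\preceq I+\lambda\big(z-2q(z)\big). \tag{16}$$

There are three cases.

- If $z\le2$, then $z\le2q(z)$, so (16) gives $\frac23I\succeq V_+$. By (15) and (5), $\frac13I\succeq\frac13(4-2z)=\frac43-V$. Adding these proves (14).
- If $2<z\le4$, then $z\le3q(z)$. So $\lambda(z-2q(z))\le\lambda q(z)\preceq\frac12I$ by (15). Now (16) gives $V_+\preceq I$, which is (14) because $V=\frac43$.
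- If $z>4$, then $I\succeq q(z)\ge\frac43\ge V_+$, and again $V=\frac43$.

*Scaled steps on smooth sets.* Adding (3) at the boundary points $v$ and $\ell e$ gives $\langle u-e,v-\ell e\rangle\ge\|v-\ell e\|^2$. Since $d=v-\ell e+O(\sigma)$, Lemmas 10 and 11 imply

$$\langle e,d\rangle\le c-\|d\|^2+O(\sigma^{3/2}).$$

By convexity, $\varphi(s)-\varphi(s_+)\le\varphi'(s)\,\gamma\langle e,d\rangle$. With $\gamma=\omega Gc/\|d\|^2$, this gives

$$\frac{U_+-U}{G^2m}=\frac{\varphi(s)-\varphi(s_+)}{G^2m}-I\preceq2\omega J-\omega z-I.$$

Set

$$\theta=\frac{2(2-\omega)^2}{\omega(4-\omega)},\qquad W_t=\frac{\theta\,U_t}{G_t^2m_t}.$$

By Lemmas 10 and 11, $W_+=\theta U_+/(G^2m)+O(\sqrt\sigma)$. Using (12) and then (5), we get

$$\begin{aligned}I-(W_+-W)&\succeq(1+\theta)\,\omega(2-\omega)J-2\theta\omega J+\theta\omega z\\&=\frac{2-\omega}{4-\omega}\big(\omega^2J+2(2-\omega)z\big)\succeq k.\end{aligned}$$

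It remains to truncate $W$. By Lemma 9, all steps with $I_t<k$ are $C'$-slow for one constant $C'$. Lemma 11 therefore gives a constant $K$ with $W_t\le K$ on those steps. Put $V_t=\min\{W_t,K\}$. If $W\le K$, then $V_+-V\le W_+-W$. If $W>K$, then $I\ge k$ and $V_+\le V$. In both cases (14) holds. ∎

### C.3 Reduction to One Dimension

We choose an increasing function $\psi$ according to the available regularity.

- **(i) Smooth set.** Use (8) with the profile (13).
- **(ii) Lipschitz Hessian.** Let $H=\nabla^2f(0)$ and $r_*=\|H^{-1/2}\nabla f(0)\|$. Use (8) with the profile $\varphi(s)=\sqrt\mu\,r_*s+\frac\mu2s^2$.
- **(iii) No further assumption.** Let $\psi(F)=\frac{16}9\sqrt{3\mu/2}\;F^{3/2}$.

**Lemma 13.** *In each case there is a constant $C_0$ with $\psi(F_t)\le C_0\sigma_t^3$ for $1\le t\le T$. Every $C$-slow step satisfies $G^2m\ge(1-O(\sqrt\sigma))\,\psi(F)$.*

*Proof.* In case (iii), (10) gives $G^2m\ge(F+\frac\mu2m^2)^2/m$. The minimum over $m>0$ is $\psi(F)$.

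In the other cases, let $\bar s>0$ solve $\varphi(\bar s)=F$. Then $\bar s=O(\sigma)$ and $\varphi'(\bar s)\le\delta+\bar s=O(\sigma)$, which proves the first claim. For $0\le\eta<\mu$ we have $\varphi((1-\eta)\bar s)\le(1-\eta)F$ and $\varphi'((1-\eta)\bar s)\ge(1-\eta/\mu)\varphi'(\bar s)$. Hence

$$\psi\big((1-\eta)F\big)\ge(1-\eta/\mu)^3\,\psi(F). \tag{17}$$

In case (i), Lemma 11 gives $G^2m=(1+O(\sqrt\sigma))\,\psi(\varphi(s))$ and $\varphi(s)=(1-O(\sigma))F$. Apply (17).

In case (ii), let $Q$ be the second-order Taylor polynomial of $f$ at $0$, and put $r=\|H^{-1/2}\nabla Q(x)\|$. Then

$$Q(x)=\tfrac12(r^2-r_*^2),\qquad\|\nabla Q(x)\|\ge\sqrt\mu\,r,\qquad\langle\nabla Q(x),x\rangle\ge r(r-r_*).$$

Moreover, $Q(x)=F+O(\sigma^3)>0$ and $\nabla Q(x)=g+O(\sigma^2)$. Since $Q(x)=\varphi((r-r_*)/\sqrt\mu)$,

$$G^2m=\|g\|\langle g,x\rangle\ge\sqrt\mu\,r^2(r-r_*)-O(\sigma^4)=\psi(Q(x))-O(\sigma^4).$$

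Now apply (17) and $G^2m\asymp\sigma^3$. ∎

**Proof of Theorems 7 and 8.** Fix $C=(k+K)C_0$ and let $\Theta(F)=\int_F^\infty d\zeta/\psi(\zeta)$. For $t_0\le t<T$,

$$\Theta(F_{t+1})-\Theta(F_t)\ge\frac{D_t}{\psi(F_t)}\ge k+V_{t+1}-V_t-O(\sqrt{\sigma_t}).$$

The first inequality holds because $\psi$ is increasing. For $C$-slow steps, the second follows from Lemmas 12 and 13. For all other steps, it holds because $D_t/\psi(F_t)\ge k+K$. Summing and using $\sigma_t=O(1/t)$ gives

$$\Theta(F_T)\ge kT-O(\sqrt T). \tag{18}$$

In cases (i) and (ii), Lemma 5 and (18) give $F_T\le(\Phi^*+O(T^{-1/2}))\varepsilon_T$. In case (iii), direct integration gives $2\mu F\,\Theta(F)^2=27/16$, so the same bound holds with $27/16$ in place of $\Phi^*$.

For the quadratics of Theorem 7(b), use case (ii). Here $r_*^2/2=\tau^2\varepsilon_T$, so $\varphi'(0)=\tau/(kT)$. By Lemma 5, the inverse of the decreasing function $\Theta$ is

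$$\zeta\mapsto\frac{\Phi\big(\tau\zeta/(kT)\big)}{2\mu\zeta^2}.$$

Applying it to (18) gives $F_T\le(\Phi(\tau)+O(T^{-1/2}))\varepsilon_T$.

For the lower bounds, take $(\mathcal P_\delta)$ with $\delta=\tau/(kT)$. Its objective is quadratic with $f(x^*)-\min_{\mathbb R^2}f=\delta^2/(2\mu)=\tau^2\varepsilon_T$, and its disk is $\beta$-smooth for every $\beta\le1$. Proposition 6 therefore gives every lower bound, with $\tau=\tau^*$ for those involving $\Phi^*$. In dimension $n>2$, let $\xi\in\mathbb R^{n-1}$ and replace the disk by a ball. The iterates then remain in the original plane. Undoing the normalization gives the stated dependence on $L$, $\mu$ and $\alpha$. ∎
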